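# Exact Algorithms and Approximation Schemes for Parallel-Block Construction with Short Access Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Parallel-Block Construction* problem (PBC), a builder chooses among n pending transactions and runs them on p cores within a time budget. Transactions with conflicting read/write sets may not overlap, and the goal is maximum reward. Karmegam, Popa, Kiffer and Fernández Anta showed that PBC is NP-hard already for four cores and unit execution times. Their reduction uses transactions whose number of state keys grows with the instance.

We study PBC when every transaction accesses at most k keys. The block length, the total number of keys and the contention on each key remain unrestricted. For integer execution times at most L, we compute an **optimal** block in deterministic time $2^{(pkL)^{O(k)}}\cdot\mathrm{poly}(|I|)$, where $|I|$ is the input size. For arbitrary execution times, we compute a $(1-\epsilon)$-approximation in time $2^{(pk/\epsilon)^{O(k+1/\epsilon)}}\cdot\mathrm{poly}(|I|)$. The exact algorithm rests on a structural result: the keys can be merged into a number of keys that depends only on p, k and L, with no loss of optimal reward.

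Under the Exponential Time Hypothesis (ETH), time $2^{p^{ck}}\cdot\mathrm{poly}(|I|)$ is impossible for some constant $c>0$, even with unit execution times. For fixed $p\ge5$ and fixed L, this places the boundary of polynomial-time solvability at $k=(\log\log n)^{1-o(1)}$.

**Keywords and phrases** Blockchain, Parallel Execution, Scheduling with Conflicts, Fixed-Parameter Tractability, Approximation Schemes

## 1 Introduction

A builder with several cores can run two transactions together only if neither writes a part of the state that the other uses. The value of a block therefore depends on how well its transactions fit together, as well as on their fees. Karmegam, Kiffer and Fernández Anta [15] formulated this task as the Parallel-Block Construction problem. Karmegam, Popa, Kiffer and Fernández Anta [16] then studied its complexity.

Their theory and their experiments point in different directions. PBC is NP-hard on four cores with unit execution times, and on two cores with execution times in {1, 3}. Their guarantee for a constant number of cores is $1-1/e$, and it requires equal execution times. Yet on Ethereum transfers, simple algorithms almost always come within one percent of the optimum. They ask what happens for general execution times, and for the parameterized complexity of PBC in terms of p and the structure of the conflicts.

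### 1.1 Problem Overview

The hard instances and the experimental ones differ in one visible way. In the four-core reduction of [16], a unit-time transaction writes a separate key for almost every vertex of a hypergraph. A plain transfer involves a sender and a receiver. More generally, if accessing a key takes time, then a short transaction can access only a few keys.

We therefore take as a parameter the maximum number k of keys accessed by one transaction. Bounding k does not make the conflict graph sparse, since one popular key may be shared by most of the mempool. Nor does it bound the number of kinds of transactions, since there may be up to nk keys. We show that it nevertheless removes the hardness for every fixed number of cores and every fixed set of execution times.

### 1.2 Related Work

**Block construction.** The closest work is [16]. Besides the results above, it gives an exact algorithm for two cores with equal times and a $(2/3-\delta)$-approximation for two cores with times in {1, 2}. Its $(1-1/e)$-approximation spends $O(n^p)$ time per round. Zinder, Berlińska and Peter [25] studied the same objective on general conflict graphs and also solved the two-machine unit-time case.

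**Scheduling with conflicts.** The makespan version with unit jobs is mutual exclusion scheduling [4]. Even et al. [9] consider unequal lengths. Alon's theorem on decompositions into matchings [1] yields a polynomial algorithm for a fixed number of machines when the jobs are the edges of a simple graph. In our terms, this is the unweighted makespan problem for unit transactions that write pairwise distinct pairs of keys.

**Few resources per job.** With one resource per job and a constant number of machines, the makespan has an approximation scheme (see Deppert et al. [7]). Janssen et al. [13] consider the total completion time of unit jobs with boundedly many resources each. They prove polynomial solvability when the *total* number of resources is bounded, and NP-hardness when both machines and resources are unbounded. We know of no earlier exact polynomial algorithm or approximation scheme for PBC with general fixed p and k and an unbounded set of keys.

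**Techniques.** Hashing into a small universe is the idea of color-coding [2]. We also use the standard construction of representative families by sunflowers [8, 20]. Applied directly, these methods take time exponential in the size of the solution, which here is the whole block. Our main new step is a repair argument that removes this dependence. Its use of a reserve of exchange partners is in the spirit of absorption [23]. Once few keys remain, we use Parikh images [17, 24] and integer programming in small dimension, a familiar tool in parameterized scheduling [19]. The second half of our approximation scheme adapts to rewards the method of Amoura et al. [3], which enumerates a few jobs and places the rest by linear programming.

### 1.3 Our Contributions

| p | Keys per transaction | Tx lengths | Result | Reference |
|---|---|---|---|---|
| Any | $\le k$ | $\le L$ | Exact, time $2^{(pkL)^{O(k)}}\cdot\mathrm{poly}$ | Theorem 8 |
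| Any | $\le k$ | Arbitrary | $1-\epsilon$, time $2^{(pk/\epsilon)^{O(k+1/\epsilon)}}\cdot\mathrm{poly}$ | Theorem 17 |
| $\ge5$ | $\le k$ | Unit | No $2^{p^{ck}}\cdot\mathrm{poly}$ exact algorithm (ETH) | Theorem 7 |
| Constant | $\le(\log\log n)^{1-\delta}$ | Bounded / arbitrary | Exact polynomial time / PTAS | Corollary 18 |
| Constant, $\ge5$ | $\le C\log\log n$ | Unit | No PTAS (ETH) | Corollary 18 |

**Table 1** Summary of results. The block length is arbitrary throughout.

**Bounded Execution Times**

*Exact algorithm.* PBC is fixed-parameter tractable in $p+k+L$, with arbitrary rewards and shared reads. In particular, both NP-complete cases of [16] become polynomial for every fixed k. For unit-time transactions with two keys, the running time is $2^{p^{O(1)}}\cdot\mathrm{poly}(|I|)$.

*Lower bound.* Under ETH, the doubly exponential dependence on k is necessary. For unit times and $k\le p$, our running time is $2^{p^{O(k)}}\cdot\mathrm{poly}(|I|)$, which is then optimal up to the constant in $O(k)$.

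**Arbitrary Execution Times**

*Approximation scheme.* For fixed p and k, PBC has a polynomial-time approximation scheme (PTAS) in which the degree of the polynomial is an absolute constant. The time budget is never exceeded.

These results classify complexity. Their dependence on the parameters is too large for direct use, and we report no experiments.

### 1.4 Organization of the Paper

Section 2 gives definitions and the known results we use. Section 3 treats bounded execution times, with the lower bound in Section 3.1 and the exact algorithm in Section 3.2. Section 4 treats arbitrary execution times. Section 5 concludes.

## 2 Preliminaries

**Transactions.** A transaction τ has a positive integer execution time, or *length*, $\tau.t$, a rational reward $\tau.reward\ge0$, and sets $\tau.R$ and $\tau.W$ of keys that it reads and writes. Its *access list* is

$$A(\tau)=\{(x,\mathsf{write}):x\in\tau.W\}\cup\{(x,\mathsf{read}):x\in\tau.R\setminus\tau.W\}.$$

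A list thus has at most one access per key. We write $\mathrm{keys}(A)$ for the keys that occur in a set A of accesses. Throughout, $k\ge1$ is an upper bound on all $|A(\tau)|$, and L is an upper bound on all $\tau.t$.

**Conflicts.** Two sets of accesses *conflict* if one contains a write to a key that occurs in the other. Two transactions conflict if their access lists do.

▶ **Problem 1** (PBC [15, 16]). *Given a set Mpool of n transactions and positive integers p and B, choose $T\subseteq Mpool$ and a schedule S that gives each $\tau\in T$ a half-open interval of length $\tau.t$ inside $[0,B)$. At most p intervals may contain any point, and conflicting transactions must receive disjoint intervals. Maximize the total reward of T.*

Such intervals can be assigned to p cores greedily, so we do not name the cores. Rounding all starting times down creates no new overlap, so we may take them to be integers. We assume $p\ge2$, since $p=1$ is Knapsack. Numbers are encoded in binary, OPT is the optimal reward, and $\mathrm{poly}(|I|)$ always has absolute constant degree.

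**Merging keys.** For a map h defined on the keys, let $h(A)=\{(h(x),a):(x,a)\in A\}$. If A and A′ conflict, then so do $h(A)$ and $h(A')$. Merging keys can therefore only add conflicts.

▶ **Definition 2.** *A solution is* h-safe *if $h(A(\tau))$ and $h(A(\sigma))$ do not conflict for any two distinct overlapping transactions τ and σ.*

**Known results.** We write $[N]=\{1,\dots,N\}$.

▶ **Theorem 3** (Hash families). *Let $N\ge2$.*

*(a) [5] For each M there is an explicit family of $O(N^2)$ maps $[N]\to[M]$ such that any two distinct elements collide under at most a $1/M$ fraction of the maps.*

*(b) [10, 21] For each $s\ge2$ one can construct, in time polynomial in N and s, a family of $(s\log N)^{O(1)}$ maps $[N]\to[s^2]$ such that every set of at most s elements is mapped injectively by one of them.*

The *Parikh vector* of a word counts the occurrences of each letter. A *linear set* with generators $u_1,\dots,u_j$ has the form $\{u_0+\sum_{i=1}^j n_iu_i:n_i\in\mathbb N\}$.

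▶ **Theorem 4** (To [24, Theorem 4.1]; see also [17]). *For a finite automaton with N states and q letters, the set of Parikh vectors of accepted words is a union of linear sets with at most q generators each. This representation can be computed in time $2^{O(q^2\log(qN))}$.*

▶ **Theorem 5** (Lenstra [18], Kannan [14]; see also [12]). *A mixed integer linear program with q integer variables can be solved in time $2^{q^{O(1)}}$ times a fixed polynomial in its encoding length.*

## 3 Transactions with Bounded Execution Times

### 3.1 Hardness for Growing p or k

An instance of 3D-Matching consists of disjoint sets $V_1,V_2,V_3$ of size N and a set of triples $E\subseteq V_1\times V_2\times V_3$. A *matching* is a set of pairwise disjoint triples.

▶ **Theorem 6** (Petrank [22]). *For some $\gamma>0$, it is NP-hard to distinguish instances with a matching of size N from instances in which every matching has size less than $(1-\gamma)N$.*

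ETH [11] implies that 3-SAT has no algorithm that is subexponential in the number of variables. Since the reduction behind Theorem 6 is polynomial, ETH gives a constant $\delta_0>0$ such that this gap problem cannot be solved in time $2^{O(N^{\delta_0})}$.

Our reduction keeps the vertex and triple transactions of [16]. It shortens their lists by using the additional cores to compare names digit by digit.

▶ **Theorem 7.** *Assume ETH. There are constants $c,\gamma>0$ such that no algorithm computes a $(1-\gamma/p)$-approximation for PBC in time $2^{p^{ck}}\cdot\mathrm{poly}(|I|)$, even with unit lengths, unit rewards and no reads. This remains true if p is fixed to any value at least 5, or if instead k is fixed to any value at least 6.*

**Proof.** Let $q\ge2$ and m satisfy $N\le q^m\le N^2$. Name the elements of each $V_i$ by distinct vectors in $\mathbb Z_q^m$. A triple is then a vector in $\mathbb Z_q^J$, where $J=[3]\times[m]$. The keys are $g_0,g_1,g_2,g_3$, together with $\alpha_{j,a}$ and $\beta_{j,a}$ for $j\in J$ and $a\in\mathbb Z_q$. Create the following transactions.

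- For each $v\in V_i$, one that writes $g_i$ and $\alpha_{(i,l),v_l}$ for all $l\in[m]$.
- For each $e\in E$, one that writes $g_0$ and $\beta_{j,e_j}$ for all $j\in J$.
- For each $f\in\mathbb Z_q^J$, N *fillers* that write $\alpha_{j,f_j}$ and $\beta_{j,f_j}$ for all $j\in J$.

There are $O(N^7)$ transactions, each with at most 6m keys. Set $p=q+3$ and $B=N$.

**Completeness.** Given a matching of size N, use one unit round for each of its triples e. Run e, its three vertices, and fillers for $e+(a,\dots,a)$ with $a=1,\dots,q-1$. These p transactions have disjoint keys. The total reward is pN.

**Soundness.** Consider a round with p transactions. The keys $g_i$ allow at most four non-fillers. Fillers in the same round differ in every coordinate, so q of them would use all α- and β-keys and exclude every other transaction. The round therefore contains exactly $q-1$ fillers, one triple, and one vertex from each $V_i$.

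In each coordinate, the fillers leave only one value unused. Both the triple and the corresponding vertex must take that value, so the triple consists of these three vertices. A solution of reward at least $(1-\gamma/p)pN$ has at least $(1-\gamma)N$ such rounds, and their triples form a matching.

**Parameters.** For fixed $p\ge5$, take $q=p-3$, $m=\lceil\log_qN\rceil$ and $k=6m$. For fixed $k\ge6$, take $m=\lfloor k/6\rfloor$ and $q=\lceil N^{1/m}\rceil$. In both cases, for large N, we have $N\le q^m\le N^2$, $p\le q^3$ and $k\le11m$. Hence $p^k\le N^{66}$. With $c=\delta_0/66$, the stated algorithm would solve the gap problem in time $2^{O(N^{\delta_0})}$. ◀

### 3.2 Exact Algorithm for Bounded p, k and L

We would like to hash the keys into a bounded number of buckets and solve the resulting instance. There are two obstacles. First, a rare key may share a bucket with a key that is locked throughout the block, which would exclude its transaction altogether. We therefore identify a bounded set K of keys and keep them unmerged. Second, a long block will still contain many accidental conflicts. We show that all of them can be removed by exchanging the positions of transactions, without dropping any.

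We use the following quantities, which depend only on p, k and L:

$$s=pkL,\qquad r=16s^3,\qquad b=kr,\qquad d=L\,(2(b+sr)+1)^k,\qquad \kappa=d(b+sr),$$

$$\Gamma=d\,2^b,\qquad \theta=\frac1{sr\Gamma},\qquad \eta=\frac1{16s^2\Gamma(3s)^d},\qquad M=\frac{4ds^2}{\eta}.$$

Note that d, κ, $\log(1/\theta)$ and $\log M$ are all at most $s^{O(k)}$. We may assume $B\le nL$, since that budget suffices to run the whole mempool sequentially.

**Algorithm 1** Exact algorithm for Problem 1

1. List the candidate sets K of at most κ keys given by Lemma 11.
2. For each K, and each map $h_0$ from the keys to $[M]$ in the family of Theorem 3(a):
   - Set $h(x)=x$ for $x\in K$ and $h(x)=h_0(x)$ otherwise, treating K and $[M]$ as disjoint.
   - Compute a best h-safe solution by Lemma 9.
3. Output the best solution found.

▶ **Theorem 8.** *If every transaction has at most k keys and length at most L, then Algorithm 1 computes an optimal solution in deterministic time $2^{(pkL)^{O(k)}}\cdot\mathrm{poly}(|I|)$.*

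#### 3.2.1 Solving the Merged Instance

▶ **Lemma 9.** *If h takes values in a set of size $M'\ge2$, a best h-safe solution can be computed in time $2^{s^{O(k)}(\log M')^{O(1)}}\cdot\mathrm{poly}(|I|)$.*

**Proof.** Let $\mathcal G$ be the family of Theorem 3(b) from this set to $[s^2]$.

**Labels.** A *label* consists of a length $\ell\in[L]$ and two pairs $(g,X)$ and $(g',X')$. Here $g,g'\in\mathcal G$, and $X,X'$ are sets of at most k accesses to $[s^2]$. A transaction τ *fits* the label if $\tau.t=\ell$, $g(h(A(\tau)))=X$ and $g'(h(A(\tau)))=X'$. The number of labels is

$$D\le L\,|\mathcal G|^2(2s^2+1)^{2k}=s^{O(k)}(\log M')^{O(1)}.$$

Two labels are *compatible* if one has a pair $(g,X)$ and the other has a pair $(g,Y)$, with the same g, such that X and Y do not conflict. Transactions that fit compatible labels do not conflict under h.

Conversely, take an h-safe solution with integer starting times, and cut time into windows of length L. At most pL transactions meet a window, so they use at most s values of h. Choose for each window a map in $\mathcal G$ that is injective on these values. Each transaction meets one or two windows. Give it the label that it fits with the maps of its first and last windows. Overlapping transactions share a window, so their labels are compatible.

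It therefore suffices to optimize over labelled solutions in which overlapping transactions have compatible labels.

**An automaton for the time slots.** The letters are the labels and one extra letter, *tick*. A state is a multiset of at most p pairs (label, remaining time in $[L]$), so there are at most $(DL+1)^p$ states. The empty multiset is both the initial and the accepting state.

A label λ may be read if the state has fewer than p pairs and λ is compatible with all their labels. Reading it adds λ with its full length. A tick decreases all remaining times by one and removes the pairs that reach zero.

Interpret a label read after j ticks as a slot starting at time j. The accepted words with at most B ticks then describe exactly the systems of labelled slots in $[0,B)$ with integer starting times, at most p slots at a time, and compatible labels on overlapping slots.

**Filling the slots.** The best way to fill the slots depends only on the Parikh vector z of the word. For each linear set given by Theorem 4, maximize $\sum_{\tau,\lambda}\tau.reward\cdot y_{\tau\lambda}$ subject to

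$$z\text{ lies in the linear set},\qquad z_{\rm tick}\le B,\qquad \sum_\lambda y_{\tau\lambda}\le1\ \ \forall\tau,\qquad \sum_\tau y_{\tau\lambda}\le z_\lambda\ \ \forall\lambda.$$

There is a real variable $y_{\tau\lambda}\ge0$ whenever τ fits λ. Only the coefficients of the at most $D+1$ generators are integer variables, so Theorem 5 applies. For fixed z, the remaining program is a bipartite assignment problem and has an integral optimum. Slots left unfilled stay idle.

Finally, we recover a word with the best vector z. Such a word has at most $(p+1)B\le(p+1)nL$ letters. We choose them one at a time, testing with Theorems 4 and 5 whether the remaining counts can be realized from the next state. The total time is $2^{(pD)^{O(1)}}\cdot\mathrm{poly}(|I|)$, plus the time to construct $\mathcal G$. ◀

#### 3.2.2 Finding the Keys to Keep

Rank the mempool from 1 to n by non-increasing reward. For the rest of Section 3, fix an optimal solution $(T,S)$ with integer starting times whose sum of ranks is minimum. Two transactions of T are *neighbors* if they overlap in S. A transaction has at most $(p-1)L$ neighbors. Thus a transaction and its neighbors number at most s, and together they access at most s keys.

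For a set K of keys, partition the mempool into *K-classes* according to length and accesses to keys of K. There are at most $L(2|K|+1)^k$ classes.

▶ **Definition 10.** *A key x is* visible *from K if there is a K-class P with $P\cap T\neq\emptyset$ such that at least $\theta|P\cap T|$ members of $P\cap T$ access x. A set of keys is* reachable *if it can be ordered so that each key is visible from the set of its predecessors.*

By averaging, it is enough to check the condition with P a union of K-classes. In particular, a key visible from K is visible from every superset of K.

▶ **Lemma 11.** *Without knowing T, one can compute in time $2^{s^{O(k)}}\cdot\mathrm{poly}(|I|)$ a list of sets of at most κ keys that includes every reachable set of at most κ keys.*

**Proof.** Let P be a set of transactions of equal length. We first construct a small subset $\mathrm{Rep}(P)$.

**Representatives.** We use a recursive procedure whose argument is a set c of accesses, initially empty. A call scans, in order of rank, the transactions $\sigma\in P$ with $c\subseteq A(\sigma)$. It picks σ if $\mathrm{keys}(A(\sigma)\setminus c)$ is disjoint from the corresponding sets of its earlier picks, and it stops after $s+1$ picks. For every key x in one of these picked sets and each mode a, it then calls itself on $c\cup\{(x,a)\}$.

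The depth is at most k and the branching is at most $2k(s+1)$. Hence the set $\mathrm{Rep}(P)$ of all picks has size at most $f=s^{O(k)}$.

Let $\tau\in(P\cap T)\setminus\mathrm{Rep}(P)$, and take a call whose argument $c\subseteq A(\tau)$ is maximal. By maximality, $A(\tau)\setminus c$ shares no key with the picks of this call. Since τ was not picked, the call made $s+1$ picks of smaller rank. One of them avoids, outside c, all of the at most s keys of the neighbors of τ. Since $c\subseteq A(\tau)$, its list conflicts with the list of no neighbor of τ.

**Locating T.** Let $P_1=\mathrm{Rep}(P)$, $P_2=\mathrm{Rep}(P\setminus P_1)$, and so on. We claim that

$$|P\cap T|\le m\quad\Longrightarrow\quad P\cap T\subseteq P_1\cup\dots\cup P_m .$$

Suppose that $\tau\in P\cap T$ lies outside the union. Then each of $P_1,\dots,P_m$ contains a transaction of smaller rank whose list conflicts with no neighbor of τ. One of these m transactions is not in T. Putting it in place of τ does not lower the reward, and it lowers the sum of ranks. This contradicts the choice of T.

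**Branching.** Suppose that x is visible from K through the class P. Let m be the power of two with $m/2<|P\cap T|\le m$. Then more than $\theta m/2$ of the at most fm transactions in $P_1\cup\dots\cup P_m$ access x. At most $2kf/\theta$ keys have this property. Trying all P and m gives, for $|K|\le\kappa$, at most

$$\Lambda=L(2\kappa+1)^k\,(2+\log_2n)\,2kf/\theta$$

candidates, which include all keys visible from K. We branch on them, starting from $K=\emptyset$, to depth κ. This lists at most $(\Lambda+1)^\kappa$ sets. The inequality $y^\kappa\le\kappa!\,e^y$ gives $(2+\log_2n)^\kappa=O(\kappa!\,n^2)$, and the time bound follows. ◀

#### 3.2.3 Decomposing an Optimal Block

A *stem* is a set c of at most k accesses to distinct keys, tagged with a length in $[L]$. Let $T_c$ consist of the transactions of T that have this length and satisfy $c\subseteq A(\tau)$. The *petal* of $\tau\in T_c$ is $\mathrm{pet}_c(\tau)=\mathrm{keys}(A(\tau)\setminus c)$. For a set Z of keys, put

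$$T_c^Z=\{\tau\in T_c:\mathrm{pet}_c(\tau)\cap Z=\emptyset\}.$$

Among all sets Z of at most b keys, let $Z_c$ minimize $2^{|Z|}\,|T_c^Z|$, breaking ties in favor of smaller sets. Put $m_c=\lceil2^{-b}|T_c^{Z_c}|\rceil$.

▶ **Lemma 12.** *Let c be a stem.*

*(a) If K is reachable and contains $\mathrm{keys}(c)$, then $K\cup Z_c$ is reachable.*

*(b) If $m_c\ge1$, there is a distribution μ on $T_c$ under which every transaction has probability at most $1/m_c$ and every key lies in the petal with probability at most $2/r$.*

**Proof.** (a) Suppose that $Z'=K\cap Z_c$ is a proper subset of $Z_c$. By the choice of $Z_c$, we have $|T_c^{Z'}|>2|T_c^{Z_c}|$. Thus $T_c^{Z'}$ is nonempty, and more than half of its members access a key of $Z_c\setminus K$. One such key is accessed by a fraction at least $1/(2b)\ge\theta$ of them. The set $T_c^{Z'}$ is the intersection of T with a union of K-classes, so this key is visible from K. Add it to K and repeat.

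(b) Every set Z of at most b keys satisfies $|T_c^Z|\ge m_c$. We pick r batches in turn, each consisting of $m_c$ distinct transactions. Different batches may share transactions. Before each batch, let Z be the set of keys that occur in at least $m_c$ of the petals picked so far, counted with multiplicity. Then $|Z|\le kr=b$, and we take the batch from $T_c^Z$.

In the end, each key occurs in fewer than $2m_c$ petals, and each transaction has been picked at most r times. Let μ be uniform on the $rm_c$ picks. ◀

The distribution μ will supply exchange partners for transactions with stem c. The next lemma replaces access lists by stems in a bounded number of stages. At each stage, the supply of partners is large compared with *all* the transactions whose lists have not yet been replaced.

▶ **Lemma 13.** *There are a reachable set K with $|K|\le\kappa$, a number $e\le d$, and a partition $T=Q_1\cup\dots\cup Q_e$ into possibly empty parts, together with stems $c_i$, key sets $H_i$ and distributions $\mu_i$ on $T_{c_i}$, that satisfy the following. Put $U_i=Q_i\cup\dots\cup Q_e$ and*

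$$A_i(\tau)=\begin{cases}A(\tau)&\text{if }\tau\in U_i,\\ c_j&\text{if }\tau\in Q_j,\ j<i,\end{cases}\qquad N_i(\sigma)=\bigcup_{\rho\text{ neighbor of }\sigma}\mathrm{keys}(A_i(\rho)).$$

*Then for every $i\in[e]$:*

1. *$\mathrm{keys}(c_i)\cup H_i\subseteq K$ and $Q_i\subseteq T_{c_i}^{H_i}$.*
2. *$U_i\ne\emptyset$, and $\mu_i(\sigma)\le\Gamma/|U_i|$ for every σ.*
3. *For σ drawn from $\mu_i$, every key lies in $Y_i(\sigma)=\mathrm{pet}_{c_i}(\sigma)\cup(N_i(\sigma)\setminus H_i)$ with probability at most $3/r$.*

**Proof.** We maintain K and a collection $\mathcal C$ of stems, both initially empty. If $|c|<k$, the *extensions of c by* a key set Z are the stems $c\cup\{(x,a)\}$ with the same length tag, where $x\in Z\setminus\mathrm{keys}(c)$ and a is either mode. A stem of size k has no extensions. To *insert* a stem c that is not yet in $\mathcal C$, we add c to $\mathcal C$, add $Z_c$ to K, and recursively insert its extensions by $Z_c$.

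First insert the L empty stems and set $U_1=T$. While $U_i\ne\emptyset$, perform stage i as follows. Note that $A_i$ and $N_i$ depend only on earlier stages.

- Among the stems of $\mathcal C$ not used in an earlier stage, let $c_i$ maximize $|T_c^{Z_c}|$. Let $\mu_i$ be its distribution from Lemma 12(b).
- Let $H_i$ be the set of keys x with $\Pr_{\sigma\sim\mu_i}[x\in N_i(\sigma)]>1/r$.
- Add $H_i$ to K, and then insert the extensions of $c_i$ by $H_i$.
- Set $Q_i=U_i\cap T_{c_i}^{H_i}$ and $U_{i+1}=U_i\setminus Q_i$.

**Size.** Since $|N_i(\sigma)|\le s$, we have $|H_i|\le sr$. Each stem therefore generates at most $2(b+sr)$ extensions. It follows that $|\mathcal C|\le d$ and $|K|\le\kappa$ at all times, and that there are at most d stages.

**Each stage is well defined.** At the start of stage i, take $\tau\in U_i$ and a maximal stem $c\in\mathcal C$ with $\tau\in T_c$. By maximality, $\tau\in T_c^{Z_c}$. If $c=c_j$ for some $j<i$, then maximality also gives $\tau\in T_{c_j}^{H_j}$. This would put τ in $Q_j$, which is impossible.

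So the sets $T_c^{Z_c}$ of the unused stems cover $U_i$. Hence $c_i$ exists and

$$1\le|U_i|\le d\,|T_{c_i}^{Z_{c_i}}|\le\Gamma\,m_{c_i}.$$

Lemma 12(b) thus applies and gives property 2. Property 1 holds by construction. Property 3 follows from Lemma 12(b) and the definition of $H_i$.

**Reachability.** When a stem is inserted, its keys are already in K. By Lemma 12(a), insertions preserve reachability.

Now let $x\in H_i\setminus K$, where K is taken at the start of stage i. By property 2, at least $|U_i|/(r\Gamma)$ transactions σ have $x\in N_i(\sigma)$. For $\rho\notin U_i$, the set $A_i(\rho)$ uses only keys of K. Each of these σ therefore has a neighbor in $U_i$ that accesses x. No transaction has more than s neighbors, so at least $|U_i|/(sr\Gamma)=\theta|U_i|$ members of $U_i$ access x.

Finally, $U_i=T\setminus\bigcup_{j<i}T_{c_j}^{H_j}$ is the intersection of T with a union of K-classes. So x is visible from K, and adding $H_i$ preserves reachability. ◀

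#### 3.2.4 Repairing the Accidental Conflicts

▶ **Lemma 14.** *Let K be as in Lemma 13. For one of the maps h that Algorithm 1 builds from K, there is an h-safe solution that schedules all of T.*

**Proof.** Choose $h_0$ uniformly from its family. Two distinct keys have the same image under h with probability at most $1/M$. A key of K never shares its image with another key.

**Choosing h.** Call $\tau\in T$ *unlucky* if h is not injective on the keys of τ and its neighbors. This has probability at most $s^2/M=\eta/(4d)$. Also, $|Y_i(\sigma)|\le s$ for all σ. By Markov's inequality, each of the following conditions fails with probability at most $1/(4d)$ for a given i.

- At most $\eta|Q_i|$ members of $Q_i$ are unlucky.
- For independent $\sigma,\sigma'\sim\mu_i$, the probability that $h(x)=h(y)$ for some distinct keys $x\in Y_i(\sigma)$ and $y\in Y_i(\sigma')$ is at most η.

Fix h for which both conditions hold for every i. By property 3, the sets $Y_i(\sigma)$ and $Y_i(\sigma')$ intersect with probability at most $3s/r$. Every value w of h therefore satisfies

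$$\Pr[w\in h(Y_i(\sigma))]^2\le\Pr[h(Y_i(\sigma))\cap h(Y_i(\sigma'))\ne\emptyset]\le\frac{3s}r+\eta\le\frac1{4s^2}.$$

Consequently, for every set F of at most s values,

$$\Pr_{\sigma\sim\mu_i}[h(Y_i(\sigma))\cap F\ne\emptyset]\le\tfrac12. \tag{1}$$

**The repair process.** Regard the intervals of S as *positions*, one for each transaction. Two positions are *adjacent* if they overlap. An *arrangement* is a length-preserving bijection from T to the positions. An *i-conflict* is a pair of transactions τ, ρ in adjacent positions such that $h(A_i(\tau))$ and $h(A_i(\rho))$ conflict.

The original arrangement has no $(e+1)$-conflict, because each $A_{e+1}(\tau)$ is a subset of $A(\tau)$ with all its keys in K. We want an arrangement with no 1-conflict.

We run phases $i=e,e-1,\dots,1$. Phase i starts with no $(i+1)$-conflict. Since $A_i$ and $A_{i+1}$ agree outside $Q_i$, every i-conflict involves a member of $Q_i$. As long as some $\tau\in Q_i$ is in an i-conflict, we exchange it with a transaction σ so that afterwards neither τ nor σ is in an i-conflict. We show below that σ exists.

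Such an exchange creates no i-conflict. Since $A_{i+1}(\rho)\subseteq A_i(\rho)$ for all ρ, it creates no $(i+1)$-conflict either. So the number of exchanges in phase i is at most the number of members of $Q_i$ that are in an i-conflict when the phase starts.

**Few positions are touched.** A position is *touched* once it has taken part in an exchange. Let $t_i$ be the number of touched positions after phase i, with $t_{e+1}=0$.

At the start of phase i, at most $s\,t_{i+1}$ positions are touched or adjacent to a touched position. A transaction in any other position is in its original place and has its original neighbors. It can be in an i-conflict only if it is unlucky. The phase thus requires at most $s\,t_{i+1}+\eta|Q_i|$ exchanges. By downward induction on i, the number of touched positions at any time in phase i, *including the two positions of a pending exchange*, is at most

$$(2s+1)\,t_{i+1}+2\eta|Q_i|\le2\eta\,(3s)^{e-i}\,|U_i|. \tag{2}$$

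**Choosing the partner.** Suppose that $\tau\in Q_i$ is in an i-conflict at position u. Let F be the set of images of all keys of τ and of the transactions now adjacent to u. Then $|F|\le s$. Let X consist of u and the touched positions.

Draw σ from $\mu_i$, and let v be its original position. By (2) and property 2, the probability that v is in X or adjacent to X is at most

$$s\cdot2\eta(3s)^d|U_i|\cdot\frac{\Gamma}{|U_i|}=\frac1{8s}<\frac12 .$$

Together with (1), this gives a σ such that v is neither in X nor adjacent to X, and

$$h(Y_i(\sigma))\cap F=\emptyset. \tag{3}$$

In particular, σ is still at v and has its original neighbors, and u and v are distinct and non-adjacent. Both τ and σ belong to $T_{c_i}$, so they have the same length. We exchange them.

**σ has no i-conflict at u.** Let ρ be adjacent to u. By (3), no key in the petal of σ has the same image as a key of ρ.

It remains to consider the accesses in $c_i$. Their keys are in K, so any conflict they have under h is also a conflict without h. Before the exchange there was no $(i+1)$-conflict, so $c_i=A_{i+1}(\tau)$ does not conflict with $A_{i+1}(\rho)$. The set $A_i(\rho)\setminus A_{i+1}(\rho)$ is empty unless $\rho\in Q_i$, and in that case it contains no key of $c_i$. Hence $c_i$ does not conflict with $A_i(\rho)$.

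**τ has no i-conflict at v.** Let ρ be adjacent to v, so that ρ is an original neighbor of σ. The stem $c_i\subseteq A(\sigma)$ does not conflict with $A(\rho)$, and this remains true under h because its keys are in K.

Now let $x\in\mathrm{pet}_{c_i}(\tau)$ and $y\in\mathrm{keys}(A_i(\rho))\subseteq N_i(\sigma)$. If $y\in H_i$, then $y\in K$ and $x\ne y$ by property 1, so $h(x)\ne h(y)$. Otherwise $y\in Y_i(\sigma)$. Since $h(x)\in F$, (3) again gives $h(x)\ne h(y)$.

Every required exchange is therefore possible. After phase 1, the arrangement is an h-safe schedule of T. ◀

**Proof of Theorem 8.**

*Correctness.* Every solution computed by Algorithm 1 is feasible. The set K of Lemma 13 is reachable and has size at most κ, so it is listed by Lemma 11. By Lemma 14, one of the corresponding maps h admits an h-safe solution of reward OPT. Lemma 9 finds a solution of that reward.

*Running time.* There are $2^{s^{O(k)}}\cdot\mathrm{poly}(|I|)$ pairs $(K,h_0)$. For each, h has at most $M'=\kappa+M$ values, and $\log M'=s^{O(k)}$. Each application of Lemma 9 thus takes time $2^{s^{O(k)}}\cdot\mathrm{poly}(|I|)$. ◀

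▶ **Corollary 15.** *The minimum makespan needed to run all transactions on p cores can be computed within the same time bound. In particular, mutual exclusion scheduling on the line graph of a given hypergraph, with edges of size at most k and repeated edges allowed, is fixed-parameter tractable in $p+k$.*

**Proof.** Give every transaction reward 1 and find the least $B\le nL$ for which $OPT=n$. For a hypergraph, let each edge be a unit transaction that writes its vertices. ◀

## 4 Transactions with Arbitrary Execution Times

### 4.1 Limits of Approximation

▶ **Remark 16.** Assume P ≠ NP. With unbounded lengths, there is neither an exact polynomial algorithm nor a fully polynomial approximation scheme, even for $p=2$ and no conflicts. Indeed, with unit rewards, either one would decide whether all n transactions fit, which includes Partition (compare [6]). A PTAS also needs both p and k to be bounded. With p unbounded, the case $k=3$, $B=1$ contains the gap problem of Theorem 6. With k unbounded, the reduction of Theorem 7 excludes a PTAS for $p=5$.

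### 4.2 $(1-\epsilon)$-Approximation for Bounded p and k

A long transaction may now overlap arbitrarily many others, so the repair argument no longer applies. However, only $p-1$ other transactions can be running when it starts, and this is enough for an approximation.

▶ **Theorem 17.** *If every transaction has at most k keys, then for every $\epsilon\in(0,1)$ a feasible solution of reward at least $(1-\epsilon)OPT$ can be computed in deterministic time $2^{(pk/\epsilon)^{O(k+1/\epsilon)}}\cdot\mathrm{poly}(|I|)$.*

**Proof.** It suffices to achieve ratio $1-5\epsilon$ when $1/\epsilon$ is an integer greater than 5. Discard the transactions longer than B, and assume that some remaining reward is positive. Below, to *guess* means to try all possibilities and keep the best feasible result.

**Merging keys.** Draw h from the family of Theorem 3(a) with $M_0=pk^2/\epsilon$ values. Order the transactions of an optimal solution by starting time, breaking ties arbitrarily. Delete each transaction that conflicts under h with an earlier one that it overlaps. It overlaps at most $p-1$ earlier transactions, so it is deleted with probability at most $pk^2/M_0=\epsilon$. The remaining solution is h-safe.

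We can therefore guess h such that a best h-safe solution $(T,S)$ has reward $OPT_h\ge(1-\epsilon)OPT$. Call $h(A(\tau))$ the *type* of τ. There are at most $D=(2M_0+1)^k$ types.

**Large and small rewards.** The value $OPT_h$ lies between the largest reward and n times that reward. Guess V with $V\le OPT_h\le2V$ from $O(\log 2n)$ candidates.

Let $a_j=(D+1)(4p/\epsilon)^j$. For some $j\in\{0,\dots,1/\epsilon-1\}$, the members of T with reward in $[V/a_{j+1},V/a_j)$ contribute at most $\epsilon\,OPT_h$. Guess j, discard all transactions in this range, and put $a=a_j$. Call a remaining transaction *large* if its reward is at least $V/a$, and *small* otherwise. Then T has at most 2a large members, and every small reward is below $\epsilon V/(4pa)$.

**Guessing the large transactions.** Group the large transactions by type and by the value of $\lfloor\tau.reward\cdot a/(\epsilon V)\rfloor$. There are at most $D(2a/\epsilon+1)$ groups.

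In each group, replace the members of T by equally many shortest members of the group. Match them in order of length and keep the starting times. Intervals only shrink and types do not change, so the solution remains h-safe. The loss is at most $2a\cdot\epsilon V/a=2\epsilon V$.

Guess how many transactions each group contributes. This determines the large transactions. Guess also the order of their at most 4a starting and finishing events, with finishes first in case of ties. These events divide $[0,B)$ into segments, possibly empty, and we know which large transactions run in each segment.

**Placing the small transactions.** A *configuration* C for segment i specifies a number $C_\alpha$ of transactions of each type α. Together with the large transactions of the segment, these must number at most p and have pairwise non-conflicting types. A segment has at most $(p+1)^D$ configurations.

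Use variables $y_{i,C}\ge0$ for durations and $z_\tau\in[0,1]$ for small transactions. Maximize $\sum_\tau\tau.reward\cdot z_\tau$ subject to

$$\sum_{i,C}y_{i,C}\le B,$$

$$\sum_{i:\ \sigma\text{ runs in }i}\ \sum_Cy_{i,C}=\sigma.t\qquad\text{for each chosen large }\sigma,$$

$$\sum_{\tau\text{ small of type }\alpha}\tau.t\cdot z_\tau\le\sum_{i,C}C_\alpha\,y_{i,C}\qquad\text{for each type }\alpha.$$

For the correct guesses, the modified schedule gives a feasible point. The optimum of the program is then at least the reward of the small members of T.

Take an optimal solution. Keeping z fixed, replace y by a vertex of the remaining polytope. It has at most $1+2a+D\le3a$ positive coordinates. Keeping this y fixed, reoptimize z as a fractional knapsack for each type. At most one $z_\tau$ per type is then fractional.

**Rounding.** Lay out consecutive time intervals with the positive lengths $y_{i,C}$, in order of segments. Every large transaction receives a contiguous interval of exactly its length. The interval for $(i,C)$ also provides $C_\alpha$ parallel *bins* of type α. There are at most 3pa bins in all.

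For each type, place its bins end to end on a line. Along this line, place consecutively the transactions of that type with $z_\tau=1$. They fit by the last constraint. Discard those that cross a boundary between bins, and run each of the others at its place in its bin.

At any time, the running transactions are covered by one configuration and the large transactions of its segment. The schedule is therefore h-safe, uses at most p cores, and ends by time B. Counting the fractional ones, we have lost at most $3pa+D\le4pa$ small transactions, whose total reward is at most $\epsilon V$.

**Approximation ratio.** The reward is at least

$$(1-\epsilon)OPT_h-3\epsilon V\ge(1-4\epsilon)OPT_h\ge(1-5\epsilon)OPT.$$

**Running time.** For each h, V and j, there are at most $(D(2a/\epsilon+1)+1)^{2a}\,(4a)!$ guesses. Each linear program has at most $(4a+1)(p+1)^D+n$ variables. Since $D<a\le(pk/\epsilon)^{O(k+1/\epsilon)}$, the bound follows. ◀

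Combining the algorithms with the lower bound shows how long the access lists may grow.

▶ **Corollary 18.** *Fix p and $\delta>0$. On instances with $k\le(\log\log n)^{1-\delta}$, PBC has a PTAS, and it is solvable exactly in polynomial time if L is also fixed. Under ETH, there is a constant C such that, for every fixed $p\ge5$, PBC with unit lengths and $k\le C\log\log n$ has no PTAS.*

**Proof.** For fixed p, and fixed L or ε respectively, the parameter factors in Theorems 8 and 17 are $2^{2^{O(k\log2k)}}$. This is $n^{o(1)}$ in the stated range.

For the lower bound, let $C=1/c$, with c from Theorem 7, and take logarithms to base two. Pad any instance of that theorem with unit transactions of reward zero and no keys until $n\ge2^{2^{ck}}$. Then $k\le C\log\log n$. A PTAS would give a $(1-\gamma/p)$-approximation for the original instance in time $2^{O(2^{ck})}\cdot\mathrm{poly}(|I|)$. Since $p\ge5$, this contradicts Theorem 7. ◀

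## 5 Conclusions and Future Work

On a fixed number of cores and with bounded execution times, the hardness of Parallel-Block Construction depends on transactions that access many keys. When access lists are bounded, an optimal block can be found in polynomial time, whatever the size of the state and the contention on it. With bounded lists and unbounded execution times, any fixed accuracy is attainable.

**Future work.** For fixed $p\ge5$ and L, a factor $\log k$ remains between the top exponents of our upper and lower bounds. Removing it would place the threshold at $\Theta(\log\log n)$. It is also open whether the dependence on $1/\epsilon$ in Theorem 17 can be made singly exponential.

Our proofs also suggest a practical method: keep the heavily contended keys, hash the others, and optimize over the resulting types. The number of buckets that we need in the worst case is very large. How many are needed on real mempools is a question for experiments.
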